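# Steady-State Exactness of the TTL Approximation for CLOCK($K$) under IRM: Large Counter Caps and Cold-Dominated Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Desnoyers and Van Houdt approximate a CLOCK($K$) cache by assuming that every rotation of the eviction hand takes the same time. In the actual cache, each rotation time affects the counters that determine later rotation times, and this feedback could sustain oscillations even in a very large system.

We rule out such oscillations in two regimes. We work under the Independent Reference Model (IRM), with a cache that holds a fixed fraction of a growing catalog. First, for every limiting popularity profile and almost every cache fraction, the time-to-live (TTL) approximation of the steady-state miss ratio is asymptotically exact for all but finitely many $K$. For Zipf popularity of any exponent, this holds at every cache fraction. Second, it is exact for any $K\ge1$, including canonical CLOCK, when rarely requested objects sufficiently dominate the misses. This covers all $K$ at once for Zipf exponents up to one and sufficiently small cache fractions. The proofs compare CLOCK($K$) with a product-form Markov chain, forward and backward in time.

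## 1. Introduction

TTL approximations replace the capacity constraint of a cache by a timer shared by all objects [2, 5]. For LRU they are asymptotically exact under IRM [5] and under broad classes of independent stationary request processes [8]. For FIFO under IRM, the approximation of Dan and Towsley [4] was justified by Tsukada, Hirade and Miyoshi [14]. Both cases have special structure. The content of an LRU cache is an explicit function of the recent requests. FIFO has the same product-form steady state as RANDOM, a feature that extends to list-based policies [6, 10].

Neither feature is available for CLOCK [3]. Nicola, Dan and Dias [11] gave an approximate analysis of a generalized CLOCK. More recent models treat a variant with random probing [15] and the related SIEVE policy [13]. The closest work is that of Wang, Desnoyers and Van Houdt [16]. They derive a TTL approximation for CLOCK($K$), whose counters are capped at $K$, show that its capacity equation has a solution, and validate it by simulation. To our knowledge, its exactness has not been proved for any $K\ge1$.

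We prove that the ratio of the true steady-state miss ratio to this prediction tends to one in two regimes. In both, requests follow the IRM and $K$ is held fixed while the cache and catalog grow in proportion.

- **Large counter caps (Theorem 1).** For any popularity profile and almost any cache fraction, there is a $K_0$ such that the approximation is exact for each $K\ge K_0$. For Zipf laws no cache fraction is excluded.
- **Cold-dominated misses (Theorem 2).** The approximation is exact for any $K\ge1$ if objects requested about once per rotation are sufficiently few compared with the admissions of rarely requested objects. For Zipf exponents $\theta\le1$, this holds for all $K$ once the cache fraction is small enough.

We do not compute the thresholds. Small $K$ at a general cache fraction remains open, as does the phase-type traffic also modeled in [16].

Our approach starts from a cache that keeps its exact capacity but draws the hits of each traversal as if the traversal had the predicted length. This cache has a product form. The relative entropy of CLOCK($K$) with respect to it is quadratic in the error of the rotation time. Read backward in time, the same entropy bounds the fluctuations of the cache content. These in turn bound the error of the rotation time, and in both regimes the resulting inequality forces the error to vanish.

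The product form is of the type found by King [10] and Kelly [9]. Relative entropy estimates come from the study of hydrodynamic limits [7, 17], and Bramson [1] used entropy to prove convergence in FIFO fluid networks of Kelly type.

## 2. Preliminaries

A cache holds $C$ out of $M>C$ objects of equal size.

### 2.1 Cache Replacement Algorithm

**CLOCK($K$).** The cached objects form a queue, and each has a counter in $\{0,\dots,K\}$, where $K\ge1$. A hit raises the counter by one unless it already equals $K$. On a miss, the hand *inspects* the tail. A positive counter is lowered by one, its object moves to the head, and the hand inspects the new tail. The first object found with counter $0$ is evicted, and the missed object enters at the head with counter $0$. Canonical CLOCK is $K=1$.

A *traversal* from head to tail takes exactly $C$ inspections, which we call a *rotation*.

### 2.2 Traffic Model

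Object $i$ is requested by an independent Poisson process of rate $\lambda_i$, which may depend on $M$. The miss ratio does not depend on the unit of time, so we scale the rates to keep them of order one. As $M\to\infty$, we assume

$$
\lambda_i\ge1,\qquad \frac1M\sum_i\delta_{\lambda_i}\Rightarrow\nu,\qquad \log\sum_i\lambda_i=o(M),\qquad \frac CM\to\gamma\in(0,1). \tag{1}
$$

The *profile* $\nu$ is a probability measure on $[1,\infty)$, possibly with infinite mean. Zipf popularity with exponent $\theta\ge0$ is $\lambda_i=(M/i)^\theta$.

### 2.3 The TTL Approximation

Suppose every traversal lasts $\tau$, and put $x=\lambda\tau$. Let $\zeta_1,\zeta_2,\dots$ be independent $\mathrm{Poi}(x)$ variables. The *counter chain* is

$$
k_n=\big(\min(k_{n-1}+\zeta_n,K)-1\big)^+ .
$$

We say that it *evicts* at step $n$ if $k_{n-1}+\zeta_n=0$. The chain is monotone in its initial state and in the $\zeta_n$.

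Let $w(x)$ be its stationary eviction probability. An admitted object makes $1/w(x)$ traversals on average and, by Wald's identity, receives $x/w(x)$ hits. Under IRM the model of [16] therefore reads

$$
y(x)=\frac{w(x)}{w(x)+x},\qquad \sum_i y(\lambda_i\tau_c)=M-C,\qquad P_{\rm TTL}=\frac{\sum_i\lambda_i\,y(\lambda_i\tau_c)}{\sum_i\lambda_i}. \tag{2}
$$

The function $y$ decreases strictly from $1$ to $0$. Hence $\tau_c$ is unique, and it converges to the unique solution $\tau_K$ of $\int y(\lambda\tau_K)\,d\nu=1-\gamma$.

Let $S_j=\zeta_1+\dots+\zeta_j-j$. We use the ballot theorem and the hitting time theorem [12]:

$$
\Pr[S_j<0\ \ \forall j\ge1]=(1-x)^+,\qquad \Pr[S\text{ first hits }-b\text{ at step }j]=\frac bj\Pr[S_j=-b]. \tag{3}
$$

**Lemma 1.**

(a) *$w(x)$ is the probability that $(S_j)_{j\ge1}$ reaches $-K$ before it visits $[0,\infty)$.*

(b) *If $x<1$, then $\Pr[\sup_jS_j\ge m]\le e^{-2(1-x)m}$. If $x\ge2$, then $\Pr[\inf_jS_j\le-1]\le e^{-x/2}$.*

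(c) *$w(x)\le e^{-x}$ and $w(x)\le(1-x)^++e^{1-x}/(2K)$.*

*Proof.* (a) Eviction at step $0$ means $k_{-1}\le-\zeta_0$. The condition $k_n\le m$ fails if $m<0$ and holds if $m\ge K-1$. Otherwise it is equivalent to $k_{n-1}\le m+1-\zeta_n$. Iterating backward gives (a).

(b) In the two cases, $e^{2(1-x)S_j}$ and $e^{-xS_j/2}$ are supermartingales.

(c) Let $d=1-x>0$. By (3), (a) and (b), $d\ge w(x)(1-e^{-2dK})$, so $w(x)\le d+1/(2K)$. Also, $e^xw(x)$ is the stationary probability of state $0$, which is at most one and decreases in $x$. Thus $w(x)\le e^{1-x}w(1)\le e^{1-x}/(2K)$ for $x\ge1$. ∎

## 3. Exactness of the TTL Approximation

**Definition 1 (Exactness).** The approximation is *exact* for $(\nu,\gamma,K)$ if the following holds for every sequence of systems satisfying (1), each in any stationary regime. The miss ratio of CLOCK($K$) satisfies $P_{\rm miss}/P_{\rm TTL}\to1$, and the duration of the rotation following a typical inspection converges in probability to $\tau_K$.

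Define $\tau_\infty$ by $\int(1-\lambda\tau_\infty)^+d\nu=1-\gamma$.

**Definition 2 (Regular cache fraction).** We call $\gamma$ *regular* for $\nu$ if $\nu\{\lambda:|\lambda\tau_\infty-1|\le s\}=O(s)$ as $s\downarrow0$.

Almost every $\gamma$ is regular. Indeed, the distribution function of $\nu$ is differentiable almost everywhere, and the map $\tau_\infty\mapsto\gamma$ is concave, so it sends null sets to null sets. Every $\gamma$ is regular if $\nu$ has a bounded density or is a point mass. This includes all Zipf laws.

**Theorem 1.** *Assume IRM traffic satisfying (1), and let $\gamma$ be regular for $\nu$. There is a finite $K_0(\nu,\gamma)$ such that the TTL approximation is exact for every $K\ge K_0$.*

Put $\psi_K(x)=1+\min(\sqrt K,\,|x-1|^{-1/2})$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Assume IRM traffic satisfying (1), let $K\ge1$, and write $x=\lambda\tau_K$. The TTL approximation is exact whenever*

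$$
\int x^2e^{-x/4}\,\psi_K(x)\,d\nu\ \le\ c_0\int xe^{-x}\,d\nu . \tag{4}
$$

Condition (4) gives almost no weight to very popular objects, so it allows hit ratios arbitrarily close to one.

**Corollary 1.** *Consider IRM traffic with Zipf exponent $\theta\ge0$. For each $\gamma\in(0,1)$, the approximation is exact for all but finitely many $K$. If $\theta\le1$, there is $\gamma_0(\theta)>0$ such that it is exact for all $\gamma\le\gamma_0(\theta)$ and all $K\ge1$.*

Section 4 develops the tools, and Sections 5 and 6 give the proofs.

## 4. Analytical Model of the Eviction Hand

### 4.1 Hand Curves

We measure the position $u\in\mathbb R$ of the hand in rotations. A *hand curve* is a nondecreasing function $t(u)$ with Lipschitz constant at most $\tau_{\max}=\gamma/(1-\gamma)$. It gives the time at which the hand is at $u$. Its rotation time is $\tau(u)=t(u)-t(u-1)$.

An object *driven by* $t$ receives Poisson requests of intensity $\lambda\,dt(u)$. If admitted at $v$, it is inspected at $v+1,v+2,\dots$ until evicted. There are arbitrarily early request-free intervals of length $K+2$, and the object is absent at the end of each. Its history is therefore well defined.

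Let $Y_\lambda(u)$ be the probability that the object is absent at $u$. This is continuous in $u$. If $\tau(\cdot)\equiv\tau_K$, then $Y_\lambda\equiv y(\lambda\tau_K)$ by renewal reward. We call $t$ a *solution* if

$$
\int Y_\lambda(u)\,d\nu=1-\gamma\qquad\text{for all }u. \tag{5}
$$

In the finite system, let $T_n$, $n\in\mathbb Z$, be the inspection times. We use the law that is stationary in $n$, namely the Palm law of inspections. Put $t_M(u)=T_{\lfloor uC\rfloor}-T_0$.

**Proposition 1.** *The curves $t_M$ are tight for locally uniform convergence, and $t_M(1)$ is uniformly integrable. Every limit $t$ has stationary increments and is almost surely a solution.*

*Moreover, fix $u$ and record for each object its rate, its presence and starting counter after inspection $\lfloor uC\rfloor$, and whether it is admitted at one of the inspections $1,\dots,C$. Jointly with $t_M$, the empirical law of these records converges to their law for an object driven by $t$ with $\lambda\sim\nu$.*

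Here the *starting counter* is the counter at the start of the current traversal.

*Proof.* Given the past, $T_n-T_{n-1}$ is either zero or exponential with rate at least $M-C$. These increments are dominated by independent exponentials of mean $1/(M-C)$. This gives tightness, the Lipschitz bound and uniform integrability. Stationarity passes to the limit.

Consider the empirical law of the pairs formed by $\lambda_i$ and the request process of object $i$. Seen from a fixed time, Hoeffding's inequality shows that its integral against a bounded continuous function deviates from its limit with exponentially small probability. The same holds seen from a typical request, which only adds one point.

Each request causes at most $KC+1$ inspections, and a fraction at least $(M-C)/\sum_i\lambda_i$ of requests are misses. The law seen from an inspection thus has density $e^{o(M)}$ with respect to the law seen from a request. Hence, seen from $T_0$, the empirical law converges in probability to the deterministic law of a rate $\lambda\sim\nu$ together with a Poisson process of that rate.

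Pass to an almost surely convergent representation and fix the limit $t$. Almost every request configuration has three properties:

- No request occurs at a time where $t$ is flat.
- No two requests have hand positions that differ by an integer, and none lies in $\mathbb Z$ or $u+\mathbb Z$.
- A request-free interval of $K+2$ rotations precedes both $0$ and $u$.

The record is then determined by finitely many strict inequalities, which persist for nearby curves and configurations. The extended continuous mapping theorem gives the stated convergence. Exactly $M-C$ objects are absent, so (5) holds at rational $u$, and by continuity at all $u$. ∎

From now on we write

$$
x=\lambda\tau_K,\qquad \delta(u)=\frac{\tau(u)}{\tau_K}-1,\qquad D_\lambda(u)=Y_\lambda(u)-y(x).
$$

Then (5) becomes $\int D_\lambda\,d\nu=0$.

**It suffices to show that $\delta\equiv0$ almost surely for every limit curve.** Indeed, the miss rate equals the mean number of admissions in $C$ inspections divided by $\mathbb E\,t_M(1)$. If $\delta\equiv0$, Proposition 1 shows that the miss rate divided by $M$ tends to $\int\lambda y(x)\,d\nu>0$. So does $M^{-1}\sum_i\lambda_iy(\lambda_i\tau_c)$, because $\lambda y(\lambda\tau)\le1/\tau$.

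For a stationary process $f$ we use two norms:

$$
\|f\|_\infty=\operatorname{ess\,sup}\,\sup_u|f(u)|,\qquad \|f\|_2=\Big(\mathbb E\sup_{0\le u\le1}f(u)^2\Big)^{1/2}.
$$

An inequality written with $\|\cdot\|$ holds in both. Both are shift invariant, and taking the maximum of $|f|$ over the last $n$ rotations multiplies either by at most $n+1$. We also set

$$
\Omega_\lambda^2=\mathbb E\Big[\big(\max_{[0,1]}Y_\lambda-\min_{[0,1]}Y_\lambda\big)^2\Big].
$$

### 4.2 Bounds for a Single Object

Let $N_j(u)$ count the requests in $(u-j,u]$. For $m\le\infty$, put

$$
F^m_\lambda(u)=\Pr[N_j(u)<j\text{ for all }1\le j\le m].
$$

We may realize $N_j(u)$ as $\mathcal N(\lambda s_j)$, where $\mathcal N$ is a unit Poisson process and $s_j=t(u)-t(u-j)$. Thus $F^m_\lambda$ is nonincreasing in each $s_j$. Let $k(u)$ be the starting counter of an object cached at $u$.

**Lemma 2.** *For every hand curve, $F^\infty_\lambda\le Y_\lambda\le F^K_\lambda$. If $0<x_-\le\lambda\tau(\cdot)\le x_+$, then $(1-x_+)^+\le Y_\lambda\le w(x_-)$, and a cached object satisfies*

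$$
K-2-Q\ \le\ k(u)\ \le\ \sup_{j\ge1}\,(N_j(u)-j),\qquad Q=\sup_{j\ge0}\,(j-N_j(u-1)).
$$

*Proof.* Let $z$ be the counter plus one if the object is cached, and zero otherwise. An inspection lowers $z$ by one, and inspections are at least one rotation apart. A request raises $z$ by one unless $z=K+1$, in which case we call it *lost*.

Suppose the object is cached at $u$ and was admitted in $(u-j,u-j+1]$. It has survived $j-1$ inspections, so $k(u)+1\le z(u)\le N_j-j+1$. This gives $F^\infty_\lambda\le Y_\lambda$ and the upper bound on $k(u)$.

Suppose instead that it is absent at $u$ and that $N_j\ge j$ for some $j$. In $(u-j,u]$ it is inspected at most $j$ times, and at most $j-1$ times if $z(u-j)=0$. So some request in this interval was lost. If the last lost request lies in $(u-m-1,u-m]$, then

$$
z(u)\ge K+1+N_m(u)-(m+1). \tag{6}
$$

Hence $N_m-m\le-K$ for some $m<j$. Absence therefore implies that the walk $N_j-j$ does not visit $[0,\infty)$ before reaching $-K$. This takes at least $K$ steps, so $Y_\lambda\le F^K_\lambda$. Monotonicity, Lemma 1(a) and (3) give the bounds in terms of $x_\pm$.

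Finally, lost requests occur almost surely when $x_->0$. Inequality (6) at $u-1$ gives $z(u-1)\ge K-Q$, and $k(u)+1\ge z(u-1)-1$. ∎

These bounds also apply to $y(x)$. With Lemma 1(c), they show that if $|\delta|\le\varepsilon\le1/4$, then

$$
|D_\lambda|\le2x\varepsilon\,\mathbf 1\{(1-\varepsilon)x<1\}+\frac{e^{1-3x/4}}{2K}. \tag{7}
$$

The last term does not vanish with $\delta$. The rest of this section replaces (7) by estimates that do.

### 4.3 Rarely Requested Objects

Let $Z^m_\lambda=F^m_\lambda-Y_\lambda$, and let $\bar Z^m_\lambda$ be its value when $\delta\equiv0$.

**Lemma 3.** *Suppose $|\delta|\le\varepsilon\le1/4$, $\varrho=(1+\varepsilon)x<1$ and $1\le m\le K$. Then*

$$
\|Z^m_\lambda-\bar Z^m_\lambda\|\le16\,\|\delta\|\sum_{n>m}n^4(\varrho e^{1-\varrho})^n .
$$

*Proof.* By the proof of Lemma 2, $Z^m_\lambda(u)$ is the probability of the event $E$ that the object is cached at $u$ while $N_j(u)<j$ for all $j\le m$. Set $t(u)=0$. Use the same real-time requests for the given curve and for the line of slope $\tau_K$.

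Put $\beta=(1+\varepsilon)\tau_K$. Let $n$ be the largest integer such that $(-n\beta,0]$ contains at least $n$ requests. This interval contains exactly $n$ requests, and $(-(n+j)\beta,-n\beta]$ contains fewer than $j$ for each $j\ge1$. Under both curves the object is therefore absent at time $-n\beta$, and $E$ requires $n>m$.

For $n>m$, the event $E$ is determined by the following comparisons. For two points $s<s'$ among the $n$ requests and $0$, and for $l\le n$, we ask whether $s$ lies more than $l$ rotations before $s'$. The two curves give the same answer unless

$$
|s'-s-l\tau_K|\le l\tau_K\Delta_n,\qquad \Delta_n=\max_{[u-3n,\,u]}|\delta| .
$$

For $n$ independent uniform points in $(-n\beta,0]$, each of these at most $n^3$ exceptions has probability at most $4\Delta_n$. The probability of exactly $n$ requests in the interval is at most $(\varrho e^{1-\varrho})^n$. Sum over $n>m$ and use $\|\Delta_n\|\le4n\|\delta\|$. ∎

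### 4.4 Frequently Requested Objects

A popular object remembers its place in the queue for a very long time, so the coupling above does not help. We instead bound its error by its fluctuation within one rotation.

**Lemma 4.** *Suppose $|\delta|\le\varepsilon\le\min(1/4,\,c_1/K)$ for a constant $c_1\ge1$. For $x\ge1/8$,*

$$
\|D_\lambda\|_2\le L_K(x)\,\|\delta\|_2+2\Omega_\lambda,\qquad L_K(x)\le c\,e^{-x/4}\psi_K(x),
$$

*where $c$ depends only on $c_1$. Moreover, $L_K\to0$ as $K\to\infty$, uniformly on compact subsets of $(1,\infty)$.*

*Proof.* Let $h_j(k)$ be the probability that the counter chain with mean $x$, started at $k$, evicts at step $j$. Put $\kappa_j=h_j(0)$ and $\kappa_0=1$. By monotonicity, $d_j=\kappa_{j-1}-\kappa_j\ge0$. Since $h_j(k)\to w(x)$, we have $\sum_{j\ge1}d_j=1-w(x)$.

Define $\tilde h_0(b)=\mathbf 1\{b=0\}$ and $\tilde h_j(b)=h_j((\min(b,K)-1)^+)$. Then $h_{j+1}(k)=\mathbb E\,\tilde h_j(k+\mathrm{Poi}(x))$.

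**A renewal equation.** Fix the curve. Let $p_u(k)$ be the probability of being cached at $u$ with starting counter $k$, and let $P=1-Y_\lambda$. Let $a^+(u)$ and $a^-(u)$ be the probabilities of an admission and of an eviction in $(u-1,u]$. Then $a^+(u)-a^-(u)=P(u)-P(u-1)$.

An object cached at $u-1$ is inspected exactly once in $(u-1,u]$, say at $v$. By then it has received $\mathrm{Poi}(\lambda\tau(v))$ hits in its traversal. Hence, for $j\ge1$,

$$
a^-(u)=p_{u-1}h_1+\xi_0(u),\qquad p_uh_j=p_{u-1}h_{j+1}+\kappa_j\big(P(u)-P(u-1)\big)+\xi_j(u),
$$

where $\xi_j$ is the error made in the mean of $\tilde h_j$ by replacing $\lambda\tau(v)$ with $x$.

Put $f_j(b)=\tilde h_j(b)-\tilde h_j(b+1)\ge0$ and $\Delta(u)=\max_{[u-1,u]}|\delta|$. Differentiating in the Poisson mean gives $|\xi_j(u)|\le x\,\ell_j\,\Delta(u)$. Here $\ell_j$ is any bound, uniform in $u$ and the curve, on

$$
\sum_kp_u(k)\sup_{|x'-x|\le\varepsilon x}\mathbb E f_j(k+\mathrm{Poi}(x')).
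$$

Iterating the two identities yields

$$
a^+(u)=P(u)-\sum_{j\ge1}d_jP(u-j)+\sum_{j\ge0}\xi_j(u-j). \tag{8}
$$

On the other hand, $a^+(u)=\lambda\int_{u-1}^uY_\lambda\,dt$. With $\hat y=w((1-\varepsilon)x)$, Lemma 2 gives

$$
|a^+(u)-xY_\lambda(u)|\le x\big(\hat y\,\Delta(u)+\operatorname{osc}_{[u-1,u]}Y_\lambda\big).
$$

Subtract the identity $xy=w(1-y)$ from (8) and take norms. We obtain

$$
(1+x)\|D_\lambda\|_2\le(1-w)\|D_\lambda\|_2+2x\Big(\hat y+\sum_j\ell_j\Big)\|\delta\|_2+2x\,\Omega_\lambda .
$$

So we may take $L_K=2(\hat y+\sum_j\ell_j)$. Lemma 1(c) handles $\hat y$.

**The coefficients $\ell_j$.** Copies of the chain that find counters $b$ and $b+1$ merge at the cap or at the first eviction of the lower copy. By (3), for $j\ge1$,

$$
f_j(b)\le\mathbf 1\{b<K\}\,\frac bj\,\Pr[\mathrm{Poi}(jx)=j-b],
$$

while $f_0(b)=\mathbf 1\{b=0\}$. We use $\Pr[\mathrm{Poi}(z)=n]\le z^{-1/2}$ and $\sum_j\min(1,a/j)j^{-1/2}\le c\sqrt a$. Since $b<K$, these give $\sum_j\ell_j\le c\sqrt K$ for all $x\ge1/8$. This suffices when $1-2c_1/K<x\le1$.

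Suppose $d=1-x\ge2c_1/K$. Then $(1+\varepsilon)x\le1-d/2$, so Lemmas 1(b) and 2 give $\sum_kk\,p_u(k)\le1/d$. Hence $\ell_j\le\min(1,2/(dj))(jx)^{-1/2}$ and $\sum_j\ell_j\le cd^{-1/2}$.

Suppose $x>1$. Then $\Pr[\mathrm{Poi}(jx)=j-b]\le x^{-b}\Pr[\mathrm{Poi}(j)=j-b]$ and $bx^{-b/2}\le1/\log x$. Therefore

$$
f_j(b)\le\mathbf 1\{b<K\}\,x^{-b/2}\,\min\Big(1,\frac1{j\log x}\Big)j^{-1/2}.
$$

It follows that $\sum_j\ell_j\le c\,(1+(\log x)^{-1/2})\,q$. Here $q\le1$ bounds the mean of $\mathbf 1\{b<K\}x^{-b/2}$ on the event that the object is cached, with $b=k(u)+\mathrm{Poi}((1-\varepsilon)x)$.

Recall that $k(u)\ge K-2-Q$. For $x\ge3$, Lemma 1(b) gives

$$
q\le\Pr[Q\ge1]+\Pr[\mathrm{Poi}(3x/4)\le1]\le ce^{-3x/8}.
$$

For $x$ in a compact subset of $(1,\infty)$, the variables $Q$ are tight as $K\to\infty$, so $q\to0$. ∎

### 4.5 Product Form and Time Reversal

It remains to bound $\Omega_\lambda$. For this we return to the finite cache.

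**Proposition 2.** *Suppose a limit curve satisfies $|\delta|\le\varepsilon\le1/4$ almost surely. Put $A_\lambda=(1+2x)\,w((1-\varepsilon)x)$. With an absolute constant $c$,*

$$
\int\frac{\Omega_\lambda^2}{A_\lambda}\,d\nu\ \le\ c\,\|\delta\|_2^2\int x^2e^{-x/4}\,d\nu . \tag{9}
$$

*Proof.* Let $X_n$ list the cached objects after inspection $n$, in queue order and with their starting counters. Let $\mathcal S_n$ be the set of these objects, and put $\mu(\mathcal S)=\sum_{i\notin\mathcal S}\lambda_i$.

Hits influence nothing until their object is inspected, so we reveal them only then. Given all earlier inspections and the time $T_n$, the tail object $i$ has received $\mathrm{Poi}(\lambda_i(T_n-T_{n-C}))$ hits. If it is evicted, it is replaced by $j\notin\mathcal S_{n-1}$ with probability $\lambda_j/\mu(\mathcal S_{n-1})$.

**The reference chain.** Fix a large $R$. The reference chain follows the same rules, except that the number of hits is an independent $\mathrm{Poi}(\min(\lambda_i,R)\tau_K)$ variable. Let $v_i(k)$ be the mean number of traversals per admission that object $i$ then starts with counter $k$. We claim that the chain has the stationary law

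$$
\pi(X)\ \propto\ \mu(\mathcal S)\prod_{(i,k)\in X}\lambda_i\,v_i(k). \tag{10}
$$

Let $(j,k)$ be the head of $X$, and omit the factors of the other $C-1$ objects. The flow into $X$ from recycling $j$ is $\mu(\mathcal S)\lambda_j(v_j(k)-\mathbf 1\{k=0\})$. The flow from evicting a given $i\notin\mathcal S$ is $\lambda_i\lambda_j\mathbf 1\{k=0\}$, because each admission of $i$ ends in exactly one eviction. These flows sum to $\mu(\mathcal S)\lambda_jv_j(k)$, which proves (10).

The same computation describes the time-reversed chain: *given $X_n$ and that step $n$ was an eviction, the evicted object is $i\notin\mathcal S_n$ with probability $\lambda_i/\mu(\mathcal S_n)$.*

Let $\mathbb P$ be the true law of $(X_0,\dots,X_C)$, and let $f$ be the common law of $X_0$ and $X_C$. Let $\mathbb Q^{\to}$ run the reference chain forward from $X_0\sim f$. Let $\mathbb Q^{\leftarrow}$ run its reversal backward from $X_C\sim f$. The likelihood ratio of these two laws is $(f/\pi)(X_0)\big/(f/\pi)(X_C)$, and its logarithm has $\mathbb P$-mean zero. Hence

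$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q^{\leftarrow})=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q^{\to}). \tag{11}
$$

**The forward entropy.** By the chain rule and convexity, the right side of (11) is at most the expected sum of $C$ divergences. Each compares the true conditional law of the inspected counter with its reference law. Each is bounded by a constant depending only on $K$, $R$ and $\tau_K$.

Let $r=(T_n-T_{n-C})/\tau_K$. With probability tending to one, $|r-1|\le1/3$ for all $1\le n\le C$. On this event there are three bounds.

- If $\lambda\le R$, the divergence is at most $x(r\log r-r+1)\le x(r-1)^2$.
- If also the starting counter is at least $K-2$, only the number of hits capped at two matters. For $x\ge1$, its three probabilities change by at most $c|r-1|x^2e^{-2x/3}$, and each reference probability is at least $e^{-x}/2$. Bounding KL by $\chi^2$ gives $c\,xe^{-x/4}(r-1)^2$. For $x<1$ this follows from the first bound.
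- If $\lambda>R$ and $z=R\tau_K\ge K$, the divergence is at most $-\log\Pr[\mathrm{Poi}(z)\ge K]+z\Pr[\mathrm{Poi}(z/2)<K]$. This tends to zero as $R\to\infty$.

The inspected objects are exactly those in $X_0$. In the limit, an object is cached with probability at most $5x/4$. If $x\ge3$, it is cached with starting counter below $K-2$ with probability at most $e^{-3x/8}$. Both facts follow from Lemmas 1 and 2. Proposition 1 therefore gives

$$
\limsup_{R\to\infty}\ \limsup_{M\to\infty}\ \frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q^{\to})}M\ \le\ \mathcal K:=c\,\|\delta\|_2^2\int x^2e^{-x/4}d\nu . \tag{12}
$$

**The backward entropy.** Partition $[1,\infty)$ into finitely many intervals $I_l$, cutting at points that are not atoms of $\nu$. Choose rationals $0\le u_l<u_l'\le1$ and $\phi_l\in[-1,1]$. Put $\phi(n,i)=\phi_l$ if $\lambda_i\in I_l$ and $u_lC<n\le u_l'C$, and $\phi(n,i)=0$ otherwise.

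Write $\mathrm{out}_n$ and $\mathrm{in}_n$ for the objects evicted and admitted at step $n$. With the second sum running over the eviction steps in $1,\dots,C$, define

$$
m_n(\mathcal S)=\sum_{i\notin\mathcal S}\frac{\lambda_i}{\mu(\mathcal S)}e^{\phi(n,i)},\qquad G_\phi=\sum_n\big[\phi(n,\mathrm{out}_n)-\log m_n(\mathcal S_n)\big].
$$

By the description of the reversed chain, $e^{G_\phi}$ has mean one under $\mathbb Q^{\leftarrow}$. Apply the entropy inequality $\mathbb E_{\mathbb P}G\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^G$. For any finite family $\Phi$ of such functions, it gives

$$
\mathbb E\max_{\phi\in\Phi}G_\phi\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q^{\leftarrow})+\log|\Phi|. \tag{13}
$$

We now bound $G_\phi$ from below, using $\log m\le m-1$. The set $\mathcal S_n$ is unchanged until the next eviction, and $\phi(n,\cdot)$ changes a bounded number of times. Thus

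$$
\sum_n\big(m_n(\mathcal S_n)-1\big)=\sum_n\big(m_n(\mathcal S_{n-1})-1\big)+O(1).
$$

Under $\mathbb P$, the last sum differs from $\sum_n(e^{\phi(n,\mathrm{in}_n)}-1)$ by a martingale with bounded increments, which is $O(\sqrt M)$ in $L^1$. Since $e^\phi-1\le\phi+\phi^2$, up to such an error

$$
G_\phi\ \ge\ \sum_n\big[\phi(n,\mathrm{out}_n)-\phi(n,\mathrm{in}_n)-\phi(n,\mathrm{in}_n)^2\big].
$$

Within each class $I_l$, evictions minus admissions is the increase in the number of absent objects. By Lemma 2, $A_\lambda$ bounds both $Y_\lambda$ and the probability of an admission in one rotation. Put $Y_l=\int_{I_l}Y_\lambda\,d\nu$ and $A_l=\int_{I_l}A_\lambda\,d\nu$. Proposition 1 and (11)–(13) give

$$
\mathbb E\max_{\phi\in\Phi}\sum_l\Big[\phi_l\big(Y_l(u_l')-Y_l(u_l)\big)-\phi_l^2A_l\Big]\le\mathcal K .
$$

Let $\Phi$ increase to the family of all rational choices. The optimal $\phi_l$ has modulus at most $1/2$, so

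$$
\mathbb E\sum_{l:\,\nu(I_l)>0}\frac{(\operatorname{osc}_{[0,1]}Y_l)^2}{4A_l}\le\mathcal K .
$$

Finally, refine the partitions so that they generate the Borel sets. By martingale convergence, the cell averages of $A_\lambda$ and of $Y_\lambda(u)$, for rational $u$, converge $\nu$-almost everywhere. Fatou's lemma gives (9). ∎

Combine Lemma 4 and Proposition 2 by the Cauchy–Schwarz inequality. Under the hypothesis of Lemma 4, every limit curve and every Borel set $\mathcal H\subset\{x\ge1/8\}$ satisfy

$$
\int_{\mathcal H}\|D_\lambda\|_2\,d\nu\le\Bigg[\int_{\mathcal H}L_K\,d\nu+c\Big(\int_{\mathcal H}A_\lambda\,d\nu\int x^2e^{-x/4}d\nu\Big)^{1/2}\Bigg]\|\delta\|_2 . \tag{14}
$$

## 5. Large Counter Caps

In this section $\gamma$ is regular, $\bar x=\lambda\tau_\infty$, and constants may depend on $\nu$ and $\gamma$.

Lemmas 1 and 2 give $0\le y(x)-(1-x)^+\le2/K$. The function $\tau\mapsto\int(1-\lambda\tau)^+d\nu$ has slope bounded away from zero near $\tau_\infty$. Hence

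$$
0\le\tau_K-\tau_\infty\le c/K. \tag{15}
$$

We first exclude large oscillations.

**Lemma 5.** *As $K\to\infty$, $\sup_u|\delta(u)|\to0$ uniformly over all solutions.*

*Proof.* Let $\Sigma$ be the set of coordinatewise limit points of the sequences $(\tau(u+n))_{n\in\mathbb Z}$, taken over all $u$ and all solutions as $K\to\infty$. It is compact and shift invariant. For $\sigma\in\Sigma$, put $s_j=\sigma_0+\dots+\sigma_{-j+1}$ and define $F^m_\lambda(\sigma)$ accordingly. We must show that $\sigma\equiv\tau_\infty$.

Fix $\eta>0$. By (3), there is a $J$ such that $\int F^J_\lambda\,d\nu<1-\gamma$ for the constant sequence $\tau_\infty+\eta$. For $K\ge J$ we have $Y_\lambda\le F^J_\lambda$. By (5), at every $u$ some $j\le J$ therefore has $s_j<j(\tau_\infty+\eta)$. Concatenating such blocks gives

$$
s_j\le j(\tau_\infty+\eta)+J\tau_{\max}\qquad\text{for all }j. \tag{16}
$$

If $\bar x<1$, take $\eta$ with $\lambda(\tau_\infty+\eta)<1$. Then $F^m_\lambda\to F^\infty_\lambda$ uniformly on sequences satisfying (16), so $F^\infty_\lambda$ is continuous there. Passing to the limit in Lemma 2 gives

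$$
\int_{\bar x<1}F^\infty_\lambda(\sigma)\,d\nu\ \le\ 1-\gamma\ \le\ \int F^\infty_\lambda(\sigma)\,d\nu\qquad(\sigma\in\Sigma).
$$

The left inequality excludes that $s_j\le j(\tau_\infty-\eta)$ for all $j$. Concatenating again gives $\limsup_js_j/j\ge\tau_\infty$. So $F^\infty_\lambda(\sigma)=0$ when $\bar x>1$. Regularity gives $\nu\{\bar x=1\}=0$, and therefore

$$
\int_{\bar x<1}F^\infty_\lambda(\sigma)\,d\nu=1-\gamma\qquad(\sigma\in\Sigma). \tag{17}
$$

Choose $\sigma\in\Sigma$ with $\sigma_0$ maximal, and let $s_j'=\sigma_{-1}+\dots+\sigma_{-j}$. Then $s_j-s_j'=\sigma_0-\sigma_{-j}\ge0$ for all $j$.

Suppose $s_j>s_j'$ for some $j$, and let $\bar x<1$. Require $\mathcal N$ to have no point before $\lambda s_j'$, exactly $j$ points in $(\lambda s_j',\lambda s_j]$, and then a sufficiently long gap. By (16), with positive probability we then have $\mathcal N(\lambda s_i')<i$ for all $i$, although $\mathcal N(\lambda s_j)=j$. So $F^\infty_\lambda$ is strictly larger at the shift of $\sigma$ than at $\sigma$, contradicting (17).

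Thus $\sigma_{-j}=\sigma_0$ for all $j\ge0$, and (3) and (17) give $\sigma_0=\tau_\infty$. The same argument applies to the minimal $\sigma_0$. ∎

**Proof of Theorem 1.** Let $t$ be a limit curve.

**An invertible linear part.** Let $V_z$ be the first eviction time of the uncapped counter chain with mean $z<1$, started at $0$. Its mean is $1/(1-z)$. Define

$$
g_j=\int_{\bar x<1}\bar x(1-\bar x)\Pr[V_{\bar x}>j]\,d\nu,\qquad (g*\delta)(u)=\sum_{j\ge0}g_j\,\delta(u-j).
$$

The sequence $g$ is summable and nonincreasing, with $g_0>g_1$. For $|z|=1$ and $z\ne1$, the number

$$
(1-z)\sum_{j\ge0}g_jz^j=\sum_{j\ge1}(g_{j-1}-g_j)(1-z^j)
$$

has positive real part. So $\sum_jg_jz^j$ has no zero on the unit circle. Wiener's lemma states that a summable sequence with this property has a summable convolution inverse. Hence $\|\delta\|\le B\|g*\delta\|$, with $B$ depending only on $\nu$ and $\gamma$.

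**Rarely requested objects.** Fix $\eta\in(0,1/2)$. Let $\mathcal C=\{\bar x\le1-\eta\}$ and let $\mathcal H$ be its complement. Below, the constants $c$ do not depend on $\eta$.

The quantity $F^m_\lambda(u)$ is a smooth function of $\lambda\tau(u-m+1),\dots,\lambda\tau(u)$. It is the probability that the uncapped chain with these successive means, started at $0$, evicts at step $m$. An extra hit at step $m-j$ prevents this eviction exactly when there is no eviction at steps $m-j,\dots,m-1$.

When all means equal $\bar x$, the derivative with respect to $\lambda\tau(u-j)$ is therefore

$$
-\sum_{n=j+1}^m\bar\kappa_{m-n}\Pr[V_{\bar x}=n].
$$

Here $\bar\kappa_n$ is the probability that the uncapped chain evicts at step $n$, with $\bar\kappa_0=1$. It tends to $1-\bar x$ by (3). The sum is thus at most $\Pr[V_{\bar x}>j]$, and it tends to $(1-\bar x)\Pr[V_{\bar x}>j]$ as $m\to\infty$.

Choose $m$ so large that two conditions hold. First, these coefficients differ from their limits by at most $\eta$, after summing over $j$ and integrating over $\mathcal C$. Second, the factor multiplying $\|\delta\|$ in Lemma 3 is at most $\eta$ for $\varrho=1-\eta/2$.

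By Lemma 5 and (15), for large $K$ the error in linearizing $F^m_\lambda$ on $\mathcal C$ is at most $\eta\|\delta\|$. By regularity, the rates with $1-\eta<\bar x<1$ contribute at most $c\eta$ to $\sum_jg_j$. Since $Y_\lambda=F^m_\lambda-Z^m_\lambda$, we obtain

$$
\Big\|\int_{\mathcal C}D_\lambda\,d\nu+g*\delta\Big\|\le c\eta\,\|\delta\| .
$$

Recall that $\int D_\lambda\,d\nu=0$. For small $\eta$ and all large $K$, it follows that

$$
\|\delta\|\le2B\int_{\mathcal H}\|D_\lambda\|\,d\nu . \tag{18}
$$

**The error is $O(1/K)$.** Put $\varepsilon=\|\delta\|_\infty$. For large $K$, the condition $(1-\varepsilon)x<1$ implies $\bar x<1+\eta$. Then (7), (18) and regularity give $\varepsilon\le2B(c\eta\varepsilon+2/K)$. For small $\eta$ this yields $\varepsilon\le8B/K$. So Lemma 4 applies with a constant $c_1$ that does not depend on $\eta$.

**The error is zero.** By (15), $\psi_K(x)\le c(1+|\bar x-1|^{-1/2})$. Regularity makes the right side integrable, with integral $O(\sqrt\eta)$ over $\{1-\eta<\bar x<1\}$. The numbers $A_\lambda$ are uniformly bounded. For $\bar x>1$, both $L_K(x)$ and $A_\lambda$ tend to zero as $K\to\infty$. Dominated convergence gives

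$$
\limsup_{K\to\infty}\int_{\mathcal H}L_K\,d\nu\le c\sqrt\eta,\qquad \limsup_{K\to\infty}\int_{\mathcal H}A_\lambda\,d\nu\le c\eta .
$$

By (14) and (18), $\|\delta\|_2\le c\sqrt\eta\,\|\delta\|_2$ for all large $K$. Choose $\eta$ with $c\sqrt\eta<1$. Then $\delta\equiv0$ almost surely. None of the thresholds on $K$ depends on the limit curve. ∎

## 6. Cold-Dominated Misses

**Proof of Theorem 2.** Let $\alpha=\int xe^{-x}d\nu$, and let $\beta\le c_0\alpha$ be the left side of (4). Put $\mathcal C=\{x\le1/8\}$ and let $\mathcal H$ be its complement. All implied constants below are absolute. We have

$$
\int_{\mathcal C}x\,d\nu=\alpha+O(\beta),\qquad \int_{\mathcal C}x^2d\nu=O(\beta),\qquad \int_{\mathcal H}e^{-x/4}\psi_K\,d\nu=O(\beta).
$$

Also $1-x\le y(x)\le e^{-x}$ by Lemmas 1 and 2.

We first show that every solution has $|\delta|\le1/4$. If $\delta(u)>1/4$, then $Y_\lambda(u)\le F^1_\lambda(u)\le e^{-5x/4}$. This gives $0=\int D_\lambda(u)\,d\nu\le-\alpha/4+O(\beta)$, which is impossible for small $c_0$.

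So $\delta\le1/4$ everywhere. On $\mathcal C$, Lemma 2 then gives

$$
Y_\lambda(u)\ge1-\lambda\tau(u)-\sum_{j\ge2}\Pr[\mathrm{Poi}(5jx/4)\ge j]=1-x(1+\delta(u))-O(x^2).
$$

Hence $0\ge-\delta(u)\alpha-O(\beta)$, and $\delta\ge-1/4$ for small $c_0$.

Now let $t$ be a limit curve. Since $F^1_\lambda=e^{-x(1+\delta)}$, Lemma 3 with $m=1$ gives $\|D_\lambda+x\delta\|=O(x^2)\|\delta\|$ on $\mathcal C$. Using $\int D_\lambda\,d\nu=0$, we obtain for small $c_0$

$$
\frac\alpha2\,\|\delta\|\le\int_{\mathcal H}\|D_\lambda\|\,d\nu . \tag{19}
$$

In the supremum norm, (7) bounds the right side by $O(\beta)(\|\delta\|_\infty+1/K)$. So $\|\delta\|_\infty\le1/K$ for small $c_0$, and Lemma 4 applies with $c_1=1$.

All three integrals in the bracket of (14) are $O(\beta)$. Hence (19) gives $\alpha\|\delta\|_2\le O(\beta)\|\delta\|_2$. For small $c_0$ this forces $\delta\equiv0$ almost surely. ∎

**Proof of Corollary 1.** The first statement follows from Theorem 1.

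For the second, $y(x)\le e^{-x}$ and $\lambda\ge1$ give $\tau_K\le-\log(1-\gamma)$. So $\tau_K\to0$ as $\gamma\to0$, uniformly in $K$. If $\theta=0$, then $x=\tau_K$ and (4) follows.

If $0<\theta\le1$, the variable $x$ has density proportional to $x^{-1-1/\theta}$ on $[\tau_K,\infty)$. The ratio of the two integrals in (4) is then at most

$$
\frac{\int_{\tau_K}^\infty x^{1-1/\theta}e^{-x/4}\big(1+|x-1|^{-1/2}\big)\,dx}{\int_{\tau_K}^\infty x^{-1/\theta}e^{-x}\,dx}.
$$

The denominator diverges as $\tau_K\to0$. The numerator is integrable away from zero, and near zero its integrand is smaller than that of the denominator by a factor $O(x)$. The ratio therefore tends to zero, and Theorem 2 applies. ∎

## 7. Conclusion

Under IRM, the TTL approximation of [16] gives the exact large-cache limit of the steady-state miss ratio of CLOCK($K$) in two regimes. One consists of all sufficiently large $K$ at a regular cache fraction. The other consists of any $K\ge1$ under condition (4). In both, the rotation time converges to the constant that the approximation assumes.

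The product form (10) and the identity (11) hold for every $K$ and every popularity vector. The restrictions enter when we bound the rotation time a priori and show that its feedback on itself is contracting. Removing them for small $K$, and extending the argument to phase-type traffic, remain open.
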